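# Energy-Efficient Data Gathering Trees: No Constant Approximation in the Plane Unless P = NP, and a Polylogarithmic One in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies maximum-lifetime data gathering trees without aggregation, for nodes with equal batteries. A node pays the number of messages it sends times the $\alpha$-th power of the distance to its parent, and the largest payment is to be minimized. We prove that the problem is NP-hard to approximate within any constant, already in the Euclidean plane with $\alpha=2$ and one message per node. Unless NP has quasi-polynomial algorithms, the ratio $(\log n)^{\gamma}$, for some $\gamma>0$, is unattainable there even in quasi-polynomial time. Conversely, for every fixed $\alpha\ge1$, every metric and arbitrary message quantities, we give a randomized $O(\log^{2\alpha}n)$ approximation that runs in quasi-polynomial time.**

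## I. Introduction

In a wireless sensor network, readings commonly travel to the base station along a *data gathering tree*. When readings cannot be aggregated, a node retransmits every message of its subtree, at a power determined by the distance to its parent. With equal batteries, the node that spends the most determines the lifetime of the network.

Levin, Segal and Shpungin [1] studied this *energy model* on lines, grids and random point sets. They asked whether the logarithmic gap between their bounds can be closed for the general planar problem, and how well the problem can be approximated for general message quantities. We show that, unless P = NP, polynomial-time computable bounds cannot close the gap to a constant. A polylogarithmic ratio is always attainable in randomized quasi-polynomial time.

The remainder of this section gives the model, the results and related work. Section II proves the lower bound and Section III presents the algorithm.

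### A. Definition of terms and network model

- $V$ is a set of $n\ge2$ nodes, and $r\notin V$ is the root. They lie in a metric space with distance $d$. As in [1], several nodes may share a location.
- Node $v$ has $q(v)\in\mathbb Z^+$ messages, and $Q=\sum_v q(v)$.
- A data gathering tree $T$ spans $V\cup\{r\}$ and is directed towards $r$. The *hop* of $v$ is the edge to its parent $\pi(v)$.
- The *load* $\ell(v)$ is the number of messages in the subtree of $v$, including its own.

**[Minimum data gathering in the energy model (minDGE)]**
**Input:** $V$, $r$, $q$ and the rational weights $d(u,v)^\alpha$, for a fixed $\alpha\ge1$.
**Output:** A data gathering tree $T$.
**Objective:** Minimize the *cost* $\max_v \ell(v)\,d(v,\pi(v))^\alpha$.

The optimum is denoted by OPT. The case $q\equiv1$ is called **1-minDGE**. Quasi-polynomial time means time $2^{(\log x)^{O(1)}}$ on inputs of length $x$.

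### B. Our contribution

Figure 1 lists the results. If NP has no randomized quasi-polynomial algorithms, they place the best ratio that such algorithms achieve in the plane, for $\alpha=2$, between $(\log n)^\gamma$ and $O(\log^4n)$.

| Space | $\alpha$ | $q$ | Result | Remarks |
|---|---|---|---|---|
| Plane | 2 | 1 | No constant ratio in polynomial time | Unless P = NP (Theorem 1) |
| Plane | 2 | 1 | No ratio $(\log n)^\gamma$ in quasi-polynomial time | Unless NP has quasi-polynomial algorithms (Theorem 1) |
| Any metric | Fixed, $\ge1$ | $\mathbb Z^+$ | Ratio $O(\log^{2\alpha}n)$ | Randomized quasi-polynomial time (Theorem 2) |

Figure 1: Overview of the bounds.

### C. Previous work

For one message per node, [1] gives an optimal tree on equally spaced lines, an $O(\log n)$ approximation on grids and an $O(\log^2n)$ approximation for random points. Its NP-hardness proof uses general message quantities and gives no constant gap. We know of no earlier constant-factor hardness, and of no polylogarithmic ratio, for arbitrary point sets.

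Data gathering trees are *confluent flows*. For uniform node capacities in directed graphs, Chen et al. [2] proved logarithmic upper and lower bounds on approximating congestion. For non-uniform capacities, Shepherd, Vetta and Wilfong [3] obtained polylogarithmic guarantees for maximizing the routed demand under a no-bottleneck assumption, and for congestion in monotone networks. In minDGE every message must be routed, and the capacity of a node depends on the parent it chooses.

The hardness proofs of [1], [2] and of Shepherd and Vetta [4] are free to omit edges, whereas here every pair of nodes can communicate. Our crossing wires have graded capacities, in the spirit of [4], and wind around prescribed sites as in Pach and Wenger [5]. The algorithm uses the tree labeling theorem of Dinitz, Kortsarz and Li [6], a balanced decomposition like that of Guo et al. [7], and the heavy paths of Sleator and Tarjan [8].

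## II. Inapproximability in the plane

In this section $\alpha=2$ and $q\equiv1$. We reduce from the following problem, also known as vertex cover in $f$-uniform hypergraphs.

**Set cover with frequency $f$:**
**Instance:** Elements $1,\dots,N$ and sets numbered within $1,\dots,N$. Element $i$ lies in exactly $f$ sets $S_1(i),\dots,S_f(i)$.
**Problem:** Cover all elements with the fewest sets.

*Fact 1 (Dinur, Guruswami, Khot and Regev [9]):* Fix $\varepsilon>0$. For constant $f\ge3$, the problem is NP-hard to approximate within $f-1-\varepsilon$. For some constant $c>1$ and $f=\Theta((\log N)^{1/c})$, it is NP-hard under quasi-polynomial reductions to approximate it within $\lfloor f/2\rfloor-\varepsilon$.

By repeating elements, we may assume that $N$ is odd and larger than any constant we need.

The idea is that a relay adds its own message to whatever it forwards. A long path of relays therefore charges a toll in load. Each set gets such a path, and all tolls must pass through one bottleneck at the root.

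The difficulty is that wires from elements to sets must cross, and the distances cannot forbid a turn at a crossing. We use $f$ *colors* of wires. A higher color carries larger packets but a much smaller total load. Traffic then cannot move to a lower color, because its packets are too large. Little of it can move to a higher color, because there is too much of it.

### A. Construction

Fix an integer $k$ with $1\le k\le N$, and put

$$R=N^6,\qquad L=4R^{8f},\qquad \lambda=4N^4L,\qquad \sigma=N\sqrt\lambda=4N^3R^{4f},\qquad s_*=R^{4f}.$$

For each color $j=1,\dots,f$, put

$$m_j=R^{4(f-j)},\qquad t_j=R^{2j-1},\qquad s_j=R^{2f+j}.$$

The number $M=\lambda m_jt_j^2/4$ does not depend on $j$. Also,

$$t_{j'}\le s_j/R\ \text{ for all } j',\qquad s_{j'}\le s_j/R\ \text{ for } j'<j,\qquad m_js_j^2=R^{8f-2j}. \tag{1}$$

*1) Cables and coils:* A *cable* of *density* $s$ and *multiplicity* $m$ occupies a set of unit edges of the lattice $\mathbb Z^2$. Each of these edges is divided into $s$ equal parts and receives $m$ nodes of its own at each of the $s+1$ division points. All our densities are odd, so no node lies at the midpoint of an edge. Different cables may share edges.

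A *coil* of density $s$ is a cable of multiplicity 1 along a simple path with between $\lambda s/8$ and $\lambda s/4$ edges. Consider a lattice rectangle of width $w\in[L/3,L]$ and height $4N^4s$. A coil can be drawn in it from the lower left corner to the right side, touching the vertical sides only at its ends. Indeed, a serpentine with an odd number $a$ of rows has $a(w-1)+1$ edges, and this number is in the required range for some odd $a\le4N^4s$.

In parts 2 to 4 below, coordinates are given in units of $L$. Let $x_i=(N+2)i$ for $1\le i\le N+1$.

*2) Elements:* Element $i$ owns the box $[x_i-1,x_i]\times[0,1]$, which contains the following.

- The *source* consists of $M$ nodes at $(x_i-\frac34,\frac12)$.
- The *input bus* is $\{x_i-\frac12\}\times[0,1]$, and the *lead* joins the source to it horizontally. Both are cables of density $R$ and multiplicity $m_1$.
- The *output bus* is $\{x_i\}\times[0,1]$. Its cables are specified in part 3.
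- For each color $j$, there are $m_j$ *rungs* from the input bus to the output bus. A rung begins with a *throttle*, which is one unit edge of density $t_j$ and multiplicity 1. It continues with a coil of density $s_j$.

The rungs lie in disjoint horizontal strips. They fit because $\sum_j m_j(4N^4s_j+1)<L$.

*3) Wires and trunks:* The *hub* of set $S$ is the segment $\{x_{N+1}\}\times[2NS+2,\,2NS+2N]$. Put $p_j(i)=NS_j(i)+i$ for $i\le N$, and $p_j(N+1)=0$. For fixed $j$ these numbers are distinct.

The color-$j$ *wire* of element $i$ starts at $(x_i,0)$ and moves to the right. For $i<i'\le N+1$, it runs over the interval $[x_{i'}-1,x_{i'}]$ at height $2(p_j(i)-p_j(i'))$. It thus avoids the other boxes and ends on the hub of $S_j(i)$.

Between $x_{i'}$ and $x_{i'+1}-1$, all wires of color $j$ must change height by the same amount. Each does so by one vertical move, at its own integer abscissa among $x_{i'}+1,\dots,x_{i'}+N$. In an upward shift higher wires move first, and in a downward shift lower wires move first. Wires of one color are then disjoint.

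The *trunk* $(j,S)$ consists of the hub of $S$, together with the output buses and color-$j$ wires of all $i$ with $S_j(i)=S$. It is a cable of density $s_j$ and multiplicity $Nm_j$. **Trunks of the same color are vertex-disjoint.** Trunks of different colors may cross and overlap. The trunks of one color consist of $O(N^2)$ straight segments in total.

*4) Sets and the root:* The *collector* $\{x_{N+1}+1\}\times[0,3N^2]$ is a cable of density $s_*$ and multiplicity $k$. The root is at its lower end. For each set $S$, a coil of density $s_*$, called the *coil of $S$*, joins the lower end of the hub of $S$ to the collector. These coils have height less than $L$ and are disjoint.

*5) Drains:* Every cable node $v$ that does not belong to a lead gets a private *drain*. This is a sequence of fewer than $\lambda$ new nodes at points of $(\mathbb Z+\frac12)^2$, with consecutive nodes at distance 1. It starts within distance 1 of $v$, ends within distance 1 of $r$, and stays farther than $3\sigma$ from every source.

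Such a sequence exists. The node $v$ is at distance at least $L/4>10\sigma$ from every source, and the sources are at least $L$ apart. A path with one bend needs at most $10N^2L$ steps, and each of at most $N$ detours around sources adds fewer than $L$ steps.

The instance has $N^{O(f)}$ nodes with rational coordinates and can be built in time $N^{O(f)}$.

### B. From a cover to a tree

*Lemma 1:* If there is a cover with at most $k$ sets, then $\mathrm{OPT}\le\lambda$.

*Proof:* We send packets along cables. On each edge, a packet uses one fresh node at each division point and picks up its message. Hops have length $0$ or $1/s$, so it suffices to keep the load at most $\lambda s^2$ on a cable of density $s$. A packet gains at most $\lambda(s+1)\le\lambda s^2/4$ along at most $\lambda$ edges, and at most $\lambda s^2/3$ along a coil. Each passage below that is not through a coil has at most $\lambda$ edges.

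For element $i$, choose $j$ such that $S_j(i)$ is in the cover. Divide the source into $m_1$ packets of load $\lambda R^2/4$. Send them through the lead and the input bus to the rungs of color $j$, with $m_1/m_j=t_j^2/R^2$ packets per rung. This uses every node of the lead. Each packet arrives with load at most $\lambda R^2/2$.

Merge the packets at each rung. The merged load is at most $\lambda t_j^2/2$, and it stays below $\lambda t_j^2\le\lambda s_j^2/3$ on the throttle. Send the $m_j$ merged packets through their coils and along the trunk to the lower end of the hub. Their loads remain at most $\lambda s_j^2$, and a trunk of color $j$ carries at most $Nm_j$ packets.

Merge all packets that reach the hub of a set $S$. By (1), their total load is at most $N\lambda R^{8f-2}\le\lambda s_*^2/3$. Send this packet through the coil of $S$ and the collector to $r$. Its load remains at most $\lambda s_*^2$, and at most $k$ packets use the collector.

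Finally, every unused cable node transmits into its drain, and all drain nodes transmit along their drains to $r$. These hops have length at most 1 and load at most $\lambda$. ■

### C. From a tree to a cover

Fix any tree of cost at most $\rho\lambda$, where $1\le\rho\le N$. The hop of $v$ has length at most $\sqrt{\rho\lambda/\ell(v)}\le\sigma$. Call $v$ *heavy* if $\ell(v)\ge100\rho\lambda$. A *heavy route* is the tree path from a heavy cable node to $r$.

Loads increase towards the root, so all hops of a heavy route have length at most $1/10$. Drain nodes are at distance $1/2$ from the lattice lines, so a heavy route never meets one.

The *position* of a node on such a route is its nearest lattice point. If two points on different unit edges are within distance $1/10$, then both are within $1/10$ of a common endpoint. Hence a hop changes the position only when its two ends lie on one unit edge, on opposite sides of the midpoint. We then say that the hop *crosses* that edge. Its sender belongs to a cable on that edge. The positions of a heavy route therefore form a walk along cable edges.

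The next count is of the kind used for lines and grids in [1].

*Lemma 2:* Fix an edge, a direction, and a cable of density $s$ and multiplicity $m$ on that edge. Every node of this cable whose hop crosses the edge in that direction has load at most $4\rho\lambda s^2$. These nodes have total load at most $5\rho\lambda ms^2$.

*Proof:* On the sending side, at most $m$ of the nodes lie at distance $(a-\frac12)/s$ from the midpoint, for each $a=1,2,\dots$. Such a sender has load at most $\rho\lambda s^2/(a-\frac12)^2$. Finally, $\sum_a(a-\frac12)^{-2}=\pi^2/2<5$. ■

A heavy route *traverses* a coil if its walk passes from the first vertex of the coil to the last through inner vertices only.

*Lemma 3:* A heavy route that traverses a coil of density $s$ uses at least $\lambda s^2/(1024\rho)$ of the coil's nodes in doing so. In particular, it crosses the last edge with at least this load.

*Proof:* Let the coil have $\Lambda\ge\lambda s/8$ edges. Let $v_1,\dots,v_h$ be the consecutive senders, from the one crossing the first edge to the one crossing the last. They all belong to the coil, and $\ell(v_a)\ge a$. Each hop advances along the coil by at most $\sqrt2$ times its length. Thus

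$$\Lambda-1\le\sqrt2\sum_{a=1}^h\sqrt{\rho\lambda/a}\le\sqrt{8\rho\lambda h}.$$

It follows that $h\ge\Lambda^2/(16\rho\lambda)\ge\lambda s^2/(1024\rho)$. ■

*Lemma 4:* For every element there is a color $j$ such that heavy routes traverse at least $m_j/(40\rho f)$ of its color-$j$ coils.

*Proof:* Let $z$ be the point of the lead at distance $\sigma+\frac12$ from the source. Within distance $3\sigma$ of the source there are only source nodes and lead nodes, and hops have length at most $\sigma$. So every source message is carried over $z$ by the hop of a lead node.

At most $2m_1$ possible senders lie at distance $(a-\frac12)/R$ from $z$, for each $a\ge1$. The senders that are not heavy therefore carry at most

$$2m_1\Big(100\rho\lambda R+\sum_{a>R}\frac{\rho\lambda R^2}{(a-\frac12)^2}\Big)\le202\rho\lambda m_1R\le M/2$$

messages. Hence at least $M/2$ source messages join heavy routes on the lead.

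Each of these routes must reach the output bus, so it crosses a throttle and traverses the coil of the same rung. For some $j$, at least $M/(2f)$ messages use rungs of color $j$. By Lemma 2, one such throttle passes at most $5\rho\lambda t_j^2=20\rho M/m_j$ of them. ■

*Lemma 5:* Every element lies in a set whose coil is traversed by a heavy route.

*Proof:* Fix element $i$, take $j$ from Lemma 4, and let $S=S_j(i)$. Apply Lemma 3 to each traversed color-$j$ coil of $i$. The messages picked up on these coils form a set $X$ with

$$|X|\ge\frac{m_j}{40\rho f}\cdot\frac{\lambda s_j^2}{1024\rho}\ge 2^{-16}N^{-3}\lambda m_js_j^2. \tag{2}$$

Each message of $X$ reaches the output bus of $i$ on a heavy route. From then on its senders have load at least

$$\lambda s_j^2/(1024\rho)>4\rho\lambda(s_j/R)^2. \tag{3}$$

Let $K$ be the set of lattice points on the trunk $(j,S)$, on the color-$j$ coils attached to this trunk, and on the coil of $S$ except for its last vertex. The root is outside $K$. Consider the first exit from $K$ of each message of $X$ after it reaches the output bus.

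Since trunks of color $j$ are vertex-disjoint, a cable edge leaving $K$ is one of the following:

1. the last edge of the coil of $S$;
2. a throttle;
3. the last edge of a coil of another color;
4. an edge carrying only trunks of other colors.

By (1), (3) and Lemma 2, no exit is of type 2, and an exit of type 3 or 4 has its sender on a cable of color $j'>j$.

There are $O(N^5)$ edges of type 4. Indeed, the trunk $(j,S)$ has $O(N^2)$ straight segments, all trunks together have $O(N^3)$, and each pair of segments accounts for at most two such edges. An edge carries at most one trunk of each color. By Lemma 2 and (1), the number of messages of $X$ that exit through one edge of type 4 is at most

$$5\rho\lambda N\sum_{j'>j}m_{j'}s_{j'}^2\le 10N^2\lambda m_js_j^2/R^2.$$

The same bound holds for all edges of type 3 together, since there are $Nm_{j'}$ coils of color $j'$.

Exits of types 3 and 4 thus account for $O(N^{-5})\lambda m_js_j^2$ messages. For large $N$ this is less than (2). So some message makes its first exit through the last edge of the coil of $S$. It entered this coil from the hub, and hence traverses it. ■

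*Lemma 6:* The sets whose coils are traversed by heavy routes form a cover of size at most $5120\rho^2k$.

*Proof:* They form a cover by Lemma 5. By Lemma 3, each of their coils contains at least $\lambda s_*^2/(1024\rho)$ heavy nodes. The messages of all these nodes cross the lowest edge of the collector, which is the only cable edge at $r$. By Lemma 2, at most $5\rho\lambda ks_*^2$ messages do so. ■

***Theorem 1:*** Consider 1-minDGE in the Euclidean plane with $\alpha=2$.

(a) For every constant $\rho\ge1$, it is NP-hard to approximate OPT within $\rho$.

(b) There is a constant $\gamma>0$ such that no quasi-polynomial algorithm approximates OPT within $(\log n)^\gamma$, unless NP has quasi-polynomial algorithms. The same holds with randomized algorithms on both sides.

*Proof:* Let $\tau$ be the minimum size of a cover. Build the instances for $k=1,\dots,N$ and run a $\rho$-approximation on each. Take the least $k$ for which the reported cost is at most $\rho\lambda$. Lemmas 1 and 6 give $k\le\tau\le5120\rho^2k$.

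For (a), choose the constant $f=\lceil5120\rho^2\rceil+2$. The reduction is polynomial, and Fact 1 applies.

For (b), take $f=\Theta((\log N)^{1/c})$ as in Fact 1. The reduction is quasi-polynomial, and $\log n=O(f\log N)=O(f^{c+1})$. If $\gamma<1/(2c+2)$, then $5120(\log n)^{2\gamma}=o(f)$, and Fact 1 applies again. ■

Shared locations are not essential. A sufficiently small rational perturbation separates the nodes and changes the cost of every tree by less than 1, which affects only the constant 5120.

## III. Approximation for general metrics

We first allow a node to occur several times in the tree, and show that the triangle inequality lets us remove the repetitions. We then compute a tree with few repetitions.

### A. Trees with repeated nodes

A *copy tree* is a tree rooted at $r$ whose other vertices are copies of nodes of $V$. Each copy of $v$ has the location of $v$ and $q(v)$ messages of its own. Loads and cost are defined as before.

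*Lemma 7:* Suppose a copy tree has cost at most $\lambda$ and contains between 1 and $B$ copies of every node. Then a data gathering tree of cost at most $\big(2B/(1-2^{-1/\alpha})\big)^\alpha\lambda$ can be found in polynomial time.

*Proof:* For each copy with children, mark the edge from one child of largest load. The marked edges partition the copies into vertical paths, which we call *spines*. When we move up an unmarked edge between two copies, the load at least doubles.

Cut each spine, from the top, into blocks of $B$ consecutive copies, leaving fewer than $B$ at the bottom. Any $a$ blocks contain copies of at least $a$ distinct nodes. By Hall's theorem we can select one *relay* in each block so that the relays are copies of distinct nodes.

Let $x_v$ be the relay copy of $v$ if there is one, and any copy of $v$ otherwise. Let $\pi(v)$ be the node whose copy is the nearest relay strictly above $x_v$, or $r$ if there is no such relay. If $\pi(v)\ne r$, then $x_{\pi(v)}$ is a proper ancestor of $x_v$. So $\pi$ defines a tree, and the load of $v$ in it is at most the load $\ell(x_v)$ in the copy tree.

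Consider the path in the copy tree from $x_v$ to its chosen relay or to $r$. Any $2B-1$ consecutive copies of a spine contain a whole block, so at most $2B$ edges of this path start on any one spine. Number the spines that the path meets by $a=0,1,\dots$. Its copies on spine $a$ have load at least $2^a\ell(x_v)$. By the triangle inequality,

$$d(v,\pi(v))\le\sum_{a\ge0}2B\Big(\frac{\lambda}{2^a\ell(x_v)}\Big)^{1/\alpha}=\frac{2B}{1-2^{-1/\alpha}}\Big(\frac{\lambda}{\ell(x_v)}\Big)^{1/\alpha}.$$

Raising to the power $\alpha$ and multiplying by $\ell(x_v)$ proves the claim. ■

### B. Reduction to tree labeling

**Tree labeling [6]:**
**Instance:** A full binary tree of height $D$, with at most $\Delta$ possible labels per vertex. Each internal vertex has a list of allowed triples of labels for itself and its two children. There are also groups of labels, and cost functions from labels to $[0,1]$.
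**Problem:** A labeling is *consistent* if it uses only allowed triples. Find a *valid* labeling, that is, a consistent one that uses a label from every group and has total cost at most 1 under every cost function.

*Fact 2 ([6, Theorem 3.1]):* If a valid labeling exists, then a randomized algorithm outputs a consistent labeling with the following properties. Each group is used with probability at least $1/D$. Each total cost $Y$ satisfies $\mathbb E[(1+\frac1{2D})^Y]\le1+\frac1D$. The running time is $\Delta^{O(D)}$ times a polynomial in the size of the instance.

*Lemma 8:* Given $\lambda\ge8\,\mathrm{OPT}$, we can construct a tree labeling instance that has a valid labeling, with $D=O(\log n)$ and $\Delta=(n\log 2Q)^{O(1)}$. It has one group and one cost function for each $v\in V$. Every consistent labeling yields a copy tree of cost at most $\lambda$. The number of copies of $v$ equals the total cost for $v$, and it is positive exactly when the group of $v$ is used.

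*Proof:* Let $A$ consist of 0 and the powers of $1+1/n$ in $[1,8Q]$. A *state* is a pair $(u,a)\in(V\cup\{r\})\times A$. It means that at most $a$ messages wait at $u$. We use three kinds of *gates*.

- A *start* gate has no input, and has output $(v,0)$.
- A *send* gate of $v\in V$ has input $(v,a)$ and output $(u,b)$, where $b\ge a+q(v)$ and $b\,d(v,u)^\alpha\le\lambda$.
- A *merge* gate has inputs $(u,a)$ and $(u,a')$ and output $(u,b)$, where $b\ge a+a'$.

A *circuit* is a tree of gates in which every input is fed by an equal output, and the top output has the form $(r,b)$. A circuit gives a copy tree with one copy of $v$ per send gate of $v$. The parent of a copy is given by the next send gate above it, or is $r$ if there is none. By induction the amounts in the states bound the true loads, so the cost is at most $\lambda$.

Conversely, an optimal tree gives a circuit with at most $3n$ gates and exactly one send gate per node. Start at the leaves, merge the children of each vertex one at a time, and round every output up to $A$. There are at most $2n$ roundings, so amounts exceed true loads by a factor of at most $(1+1/n)^{2n}<8$. All send gates are therefore legal.

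A *fragment* is a connected set of gates. Its *interface* consists of its top output and the multiset of its inputs that are fed from outside. We split the optimal circuit recursively, cutting one connection at a time.

- If a fragment with $g\ge2$ gates has at most two inputs, cut it into parts with at most $3g/4$ gates each. This is possible in any tree of maximum degree 3. Each part has at most three inputs.
- If a fragment has three inputs, take a lowest gate with at least two of them at or below it. There are exactly two, because a gate has at most two inputs. Cut just above this gate. Both parts have two inputs.

After $D=O(\log n)$ rounds only single gates remain.

Now take a complete binary tree of height $D$. A leaf is labeled by a gate or a blank. An internal vertex is labeled by an interface with at most three inputs, or by a blank. The root label must have no inputs and an output of the form $(r,b)$. A triple is allowed in two cases.

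- The second child is blank, and the parent has the interface of the first child, or is blank if that child is.
- Neither child is blank, and the parent's interface results from feeding the output of the second child into an equal input of the first.

Assembling a consistent labeling from the bottom up gives a circuit whose gates are the non-blank leaves. The group of $v$ consists of the leaf labels that are send gates of $v$. The cost function of $v$ is 1 on these labels and 0 elsewhere. The recursive splitting of the optimal circuit, padded with blanks, is a valid labeling. ■

### C. The algorithm

**Algorithm 1** GATHER$(V,r,q,\lambda)$

1. Construct the instance of Lemma 8.
2. Draw $\kappa=\lceil D\ln 4n\rceil$ independent labelings by Fact 2.
3. Convert them to copy trees and identify their roots.
4. If every node has a copy, output the tree given by Lemma 7.

***Theorem 2:*** For every fixed $\alpha\ge1$, there is a randomized algorithm for minDGE, in any metric and with any message quantities, that returns a tree of cost $O(\log^{2\alpha}n)\cdot\mathrm{OPT}$ with probability at least $1/2$. Its running time is $(n\log2Q)^{O(\log n)}$ times a polynomial in the input length.

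*Proof:* If $\omega$ is the largest edge weight of an optimal tree, then $\omega\le\mathrm{OPT}\le Q\omega$. So one of the values $\lambda=2^a d(u,v)^\alpha$, with integer $0\le a\le\log_2Q+4$, satisfies $8\,\mathrm{OPT}\le\lambda\le16\,\mathrm{OPT}$. Run GATHER for all these values, discard failed runs, and keep the best tree. We analyze the run with this $\lambda$.

The copy tree of step 3 has cost at most $\lambda$, since the root pays nothing. Let $Y_v$ be its number of copies of $v$. By Fact 2 and independence,

$$\Pr[Y_v=0]\le\Big(1-\frac1D\Big)^\kappa\le\frac1{4n},\qquad \mathbb E\Big[\Big(1+\frac1{2D}\Big)^{Y_v}\Big]\le e^{\kappa/D}\le4en.$$

Put $B=2D\lceil\log_2(16en^2)\rceil=O(\log^2n)$. Since $(1+\frac1{2D})^{2D}\ge2$, Markov's inequality gives $\Pr[Y_v\ge B]\le1/(4n)$. Hence, with probability at least $1/2$, every node has between 1 and $B$ copies. Lemma 7 then gives cost $O(B^\alpha)\lambda=O(\log^{2\alpha}n)\cdot\mathrm{OPT}$.

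The running time is dominated by polynomially many calls to the algorithm of Fact 2. ■

## IV. Conclusion and Future Work

Planar geometry and identical sensors do not suffice for a constant-factor approximation of the lifetime of a data gathering tree, unless P = NP. The triangle inequality alone suffices for a polylogarithmic approximation in randomized quasi-polynomial time. Two questions remain open. The exponents $\gamma$ and 4 of the planar bounds do not match, and we do not know whether a polylogarithmic ratio is attainable in polynomial time.
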